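\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\Ksq}{\mathcal{K}^{\rm sq}_n}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Finding the nearest square of a skew-symmetric matrix,\\
one spectral threshold at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Wan, Grossman-Ponemon and Kesari for a
best Frobenius-norm approximation of a real square matrix by the square of a
real skew-symmetric matrix. Up to a constant, the squared error is an integral
over spectral projections of even rank, and their approximant minimizes the
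integrand at every point. The proof needs neither the Hoffman--Wielandt
inequality nor the normal form of a skew-symmetric matrix, and it treats even
and odd dimensions together.
\end{abstract}

\section{Introduction}

A matrix computed from measurements often lacks a property that it ought to
have, and a common remedy is to replace it by the nearest matrix that has the
property. The nearest positive semidefinite matrix~\cite{Higham} is a familiar
instance; many others are surveyed in~\cite{NP}.

This paper is about the property of having a real skew-symmetric square root.
Write $\Mn$ for the real $n\times n$ matrices and $\Kn$ for the skew-symmetric
ones. For $A\in\Mn$, the problem is to find an element of
\begin{equation}
\argmin_{U\in\Ksq}\|U-A\|_F,
\qquad \Ksq=\{K^2 : K\in\Kn\}.
\tag{$\mathbb{P}$}\label{P}
\end{equation}
Wan, Grossman-Ponemon and Kesari~\cite{WGK} solved it for every $n$. Their
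solution pairs the eigenvalues of the symmetric part of $A$, starting from the
smallest. Each pair with negative mean is replaced by two copies of that mean,
and all other eigenvalues are replaced by zero.

Our contribution is a simpler proof of their theorem. We apply the identity
\begin{equation}\label{eq:scalar}
u^2-2ub=2\int_u^0(b-t)\,dt
\end{equation}
to each eigenvalue $u$ of a competitor $U$. At each threshold $t<0$ this leaves
a \emph{linear} function of a projection of even rank. Such a function is
minimized by keeping the pairs that contribute negatively, and these are
exactly the pairs that the solution of~\cite{WGK} keeps.

Earlier treatments proceed differently. For $n=3$ the problem was approached
through its stationary points in~\cite{Cardou}; according to~\cite{WGK}, global
optimality was not established there. The proof in~\cite{WGK} has three stages.
It describes $\Ksq$ by a normal form, reduces \eqref{P} to diagonal matrices by
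the Hoffman--Wielandt inequality~\cite{HW}, and solves the resulting quadratic
problem by cases. The middle stage is the hard one. The inequality is quoted
there, and is also proved by Lagrange multipliers and two perturbation
arguments. General theorems on spectral sets (\cite[Theorem~A.1]{LM},
\cite[Corollary~3.4]{IL}) provide the same reduction to the diagonal case. We
make no such reduction.

The tools we use are not new. Identity \eqref{eq:scalar} is the mixture
representation of squared error~\cite{EGJK}, and the idea of minimizing at each
threshold separately is used for isotonic regression by Jordan, M\"uhlemann and
Ziegel~\cite{JMZ}. Related ``layer cake'' integrals of matrix projections
appear in~\cite{LHC}. Our one trace estimate is the elementary bound of
Fan~\cite{Fan}, which we prove in full. As far as we know, the threshold
argument has not been applied to \eqref{P} before.

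After a word on the application, we state the theorem in \S\ref{sec:main}. Two
standard facts are recorded in \S\ref{sec:support}, and the theorem is proved
in \S\ref{sec:proof}. An example follows in \S\ref{sec:example}, and
\S\ref{sec:remarks} compares the proof with the shortest form of the earlier
argument that we know.

\subsection{Motivating application}

If $W\in\mathcal{K}_3$ is the angular velocity matrix of a rigid body, then
accelerometers at four non-coplanar points of the body determine $W^2$. The
$\sqrt{\rm AO}$-algorithm~\cite{WFK} recovers $W$ by taking a square root. Noisy
data give a matrix that usually has no skew-symmetric square root, so one first
solves \eqref{P}. Experiments with this procedure are reported in~\cite{WGK}.

\section{Preliminaries and main result}\label{sec:main}

\subsection{Definitions and notation}

\paragraph{Frobenius norm:} For $X\in\Mn$ we put $\|X\|_F^2=\Tr[X^\T X]$, where
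$\Tr$ is the trace. The identity matrix is $I$.

\paragraph{Spectral projections:} Let $U$ be symmetric, with orthonormal
eigenvectors $x_1,\dots,x_n$ and corresponding eigenvalues $u_1,\dots,u_n$, in
any order. For $t\in\mathbb{R}$ we put
\[
P_t[U]=\sum_{i:\,u_i<t}x_ix_i^\T .
\]
This is the orthogonal projection onto the sum of the eigenspaces of $U$ with
eigenvalue below $t$, so it does not depend on the choice of eigenvectors.

\subsection{The best approximant}

\begin{definition}[Skew-square-spectral approximant~\cite{WGK}]\label{def:U}
Given $A\in\Mn$, let $q_1,\dots,q_n$ be orthonormal eigenvectors of
$B=(A+A^\T)/2$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For
$1\le j\le k:=\lfloor n/2\rfloor$ put
\[
m_j=\frac{\lambda_{2j-1}+\lambda_{2j}}{2},\qquad \mu_j=\min\{m_j,0\},
\]
and define
\[
U^\star=\sum_{j=1}^k\mu_j\bigl(q_{2j-1}q_{2j-1}^\T+q_{2j}q_{2j}^\T\bigr).
\]
\end{definition}

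In~\cite{WGK} the eigenvalues are listed in the opposite order, and there is
one formula for even $n$ and another for odd $n$. Reversing the numbering turns
both into Definition~\ref{def:U}. For odd $n$ the largest eigenvalue is left
unpaired, and $U^\star q_n=0$.

\begin{theorem}[Wan, Grossman-Ponemon and Kesari~\cite{WGK}]\label{thm:main}
Let $n\ge1$ and $A\in\Mn$. For every choice of eigenvectors in
Definition~\ref{def:U}, the matrix $U^\star$ lies in $\Ksq$, and
\[
\|U^\star-A\|_F\le\|U-A\|_F\qquad\text{for all } U\in\Ksq .
\]
\end{theorem}

\section{Proofs}

\subsection{Supporting results}\label{sec:support}

Besides the spectral theorem for real symmetric matrices, we use two standard
facts. Each is proved in a few lines in Appendix~\ref{app}. Note that for
$K\in\Kn$ the matrix $K^2=-K^\T K$ is symmetric and has no positive eigenvalue.

\begin{lemma}\label{lem:even}
If $K\in\Kn$ and $t<0$, then $P_t[K^2]$ has even rank.
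\end{lemma}

\begin{lemma}[Fan~\cite{Fan}]\label{lem:trace}
Let $B$ be as in Definition~\ref{def:U}. If $P$ is an orthogonal projection of
rank $s$, then $\Tr[BP]\ge\lambda_1+\dots+\lambda_s$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}\hfill
\begin{enumerate}
\item \emph{$U^\star$ lies in $\Ksq$.} Since the $q_i$ are orthonormal, it is
the square of the skew-symmetric matrix
\[
\sum_{j=1}^k\sqrt{-\mu_j}\,\bigl(q_{2j}q_{2j-1}^\T-q_{2j-1}q_{2j}^\T\bigr).
\]

\item \emph{The error is an integral.} Let $U\in\Ksq$ have orthonormal
eigenvectors $x_i$ with eigenvalues $u_i\le0$, and put
$b_i=x_i^\T Ax_i=x_i^\T Bx_i$. Expanding the norm and using \eqref{eq:scalar},
\begin{equation}\label{eq:integral}
\|U-A\|_F^2-\|A\|_F^2
=\sum_{i=1}^n(u_i^2-2u_ib_i)
=2\int_{-\infty}^0 f_U(t)\,dt,
\end{equation}
where
\[
f_U(t)=\sum_{i:\,u_i<t}(b_i-t)=\Tr\bigl[(B-tI)\,P_t[U]\bigr].
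\]

\item \emph{$U^\star$ minimizes the integrand.} Fix $t<0$. By
Lemma~\ref{lem:even}, $P_t[U]$ has rank $2r$ for some $0\le r\le k$. Hence
\begin{equation}\label{eq:pointwise}
f_U(t)\;\ge\;2\sum_{j=1}^{r}(m_j-t)
\;\ge\;2\sum_{j:\,m_j<t}(m_j-t)\;=\;f_{U^\star}(t).
\end{equation}
The first inequality is Lemma~\ref{lem:trace}. The second holds because no
selection from a list of real numbers has a smaller sum than the selection of
all the negative ones. The equality holds because $P_t[U^\star]$ projects onto
the span of the pairs $q_{2j-1},q_{2j}$ with $m_j<t$.
\end{enumerate}
Integrating \eqref{eq:pointwise} over $t<0$ and applying \eqref{eq:integral} to
$U$ and to $U^\star$ proves the theorem.
\end{proof}

\section{A basic example}\label{sec:example}

We follow the proof on the first example of~\cite{WGK},
\[
A=\begin{pmatrix}-1&4&2\\2&-1&3\\-2&-3&-6\end{pmatrix},
\qquad \|A\|_F^2=84,\qquad
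(\lambda_1,\lambda_2,\lambda_3)=(-6,-4,2).
\]
At a threshold $t<0$, the projection $P_t[U]$ of a competitor has rank $0$ or
$2$. Rank $0$ gives $f_U(t)=0$. Rank $2$ gives $f_U(t)\ge-10-2t$, with equality
for the plane spanned by $q_1$ and $q_2$. It is therefore best to take the zero
subspace for $t\le-5$ and this plane for $-5<t<0$. The single matrix
$U^\star=-5(q_1q_1^\T+q_2q_2^\T)$ makes all of these choices, and
\[
\|U^\star-A\|_F^2=84+2\int_{-5}^0(-10-2t)\,dt=34 .
\]

\section{Concluding remarks}\label{sec:remarks}

We have shown that $U^\star$ is optimal because it is optimal at every
threshold. We close with two comments.

\begin{enumerate}
\item The argument of~\cite{WGK} can itself be shortened by known means. The
symmetric Hoffman--Wielandt inequality is equivalent to a classical bound for
the trace of a product~\cite{Mirsky}, and that bound follows from partial-sum
estimates such as Lemma~\ref{lem:trace} by summation by parts
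(cf.~\cite{Steinhardt}). This gives the shortest complete earlier argument that
we know. It needs both of our lemmas, or equivalents. It must then order and
pair the eigenvalues of the competitor, derive the trace bound, pass to the
diagonal problem, and solve that problem under its sign constraints. Here
\eqref{eq:integral} and the middle inequality of \eqref{eq:pointwise} replace
those four steps. The integral is a continuous relative of summation by parts.
The saving comes from applying it to the whole error, including $\|U\|_F^2$, so
that no quadratic problem remains.

\item Inequality \eqref{eq:pointwise} can be integrated against other
nonnegative weights. For convex $\varphi\in C^2(\mathbb{R})$, consider the
Bregman divergence
\[
D_\varphi(B,U)=\Tr\bigl[\varphi(B)-\varphi(U)-\varphi'(U)(B-U)\bigr].
\]
The derivative of $\varphi(t)+\varphi'(t)(b_i-t)$ is $\varphi''(t)(b_i-t)$.
Integrating it from $u_i$ to $0$ and summing over $i$ gives
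\[
D_\varphi(B,U)-D_\varphi(B,0)=\int_{-\infty}^0\varphi''(t)f_U(t)\,dt
\qquad(U\in\Ksq).
\]
Thus the same matrix $U^\star$ minimizes every $D_\varphi(B,\cdot)$ over
$\Ksq$. This parallels the simultaneous optimality of isotonic
regression~\cite{JMZ}. A general reduction of nearness problems for matrix
divergences to problems about eigenvalues is given in~\cite{Wang}.
\end{enumerate}

\appendix
\section{Proofs of the supporting results}\label{app}

\subsection{Proof of Lemma~\ref{lem:even}}

\begin{proof}
Let $V$ be the range of $P_t[K^2]$, and let $d=\dim V$. The matrix $K$ commutes
with $K^2$, so it maps $V$ into itself, and it is injective on $V$ because
$K^2$ is. In an orthonormal basis of $V$ it is therefore represented by an
invertible skew-symmetric matrix $S$. Since
$0\ne\det S=\det S^\T=(-1)^d\det S$, the dimension $d$ is even.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trace}}

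\begin{proof}
We may assume $s\ge1$. The numbers $p_i=q_i^\T Pq_i$ lie in $[0,1]$ and sum to
$\Tr P=s$, and $\Tr[BP]=\sum_i\lambda_ip_i$. Hence
\[
\Tr[BP]-\sum_{i\le s}\lambda_i
=\sum_{i\le s}(\lambda_s-\lambda_i)(1-p_i)
+\sum_{i>s}(\lambda_i-\lambda_s)\,p_i\;\ge\;0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Higham}
N.~J. Higham, Computing a nearest symmetric positive semidefinite matrix,
\emph{Linear Algebra Appl.} 103 (1988) 103--118.

\bibitem{NP}
V.~Noferini, F.~Poloni, Matrix nearness problems revisited,
arXiv:2610.40313 (2026).

\bibitem{WGK}
Y.~Wan, B.~E. Grossman-Ponemon, H.~Kesari, Approximating a matrix as the square
of a skew-symmetric matrix, with application to estimating angular velocity
from acceleration data, arXiv:2504.11590 (2025).

\bibitem{Cardou}
P.~Cardou, G.~Fournier, P.~Gagnon, A nonlinear program for angular-velocity
estimation from centripetal-acceleration measurements,
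\emph{IEEE/ASME Trans. Mechatronics} 16 (2011) 932--944.

\bibitem{HW}
A.~J. Hoffman, H.~W. Wielandt, The variation of the spectrum of a normal
matrix, \emph{Duke Math. J.} 20 (1953) 37--39.

\bibitem{LM}
A.~S. Lewis, J.~Malick, Alternating projections on manifolds,
\emph{Math. Oper. Res.} 33 (2008) 216--234.

\bibitem{IL}
M.~Ito, B.~F. Louren\c{c}o, Eigenvalue programming beyond matrices,
arXiv:2311.04637 (2023).

\bibitem{EGJK}
W.~Ehm, T.~Gneiting, A.~Jordan, F.~Kr\"uger, Of quantiles and expectiles:
consistent scoring functions, Choquet representations and forecast rankings,
\emph{J. R. Stat. Soc. Ser. B} 78 (2016) 505--562.

\bibitem{JMZ}
A.~I. Jordan, A.~M\"uhlemann, J.~F. Ziegel, Optimal solutions to the isotonic
regression problem, arXiv:1904.04761 (2019).

\bibitem{LHC}
P.-C. Liu, C.~Hirche, H.-C. Cheng, Layer cake representations for quantum
divergences, arXiv:2507.07065 (2025).

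\bibitem{Fan}
K.~Fan, On a theorem of Weyl concerning eigenvalues of linear
transformations.~I, \emph{Proc. Nat. Acad. Sci. U.S.A.} 35 (1949) 652--655.

\bibitem{WFK}
Y.~Wan, A.~L. Fawzi, H.~Kesari, Determining rigid body motion from
accelerometer data through the square-root of a negative semi-definite tensor,
with applications in mild traumatic brain injury,
\emph{Comput. Methods Appl. Mech. Engrg.} 390 (2022) 114271.

\bibitem{Mirsky}
L.~Mirsky, On the trace of matrix products,
\emph{Math. Nachr.} 20 (1959) 171--174.

\bibitem{Steinhardt}
J.~Steinhardt, Eigenvalue bounds, online note,
\url{https://jsteinhardt.stat.berkeley.edu/blog/eigenvalue-bounds}.

\bibitem{Wang}
R.~T. Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046 (2026).

\end{thebibliography}

\end{document}
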